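\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\e}{{\rm e}}
\renewcommand{\i}{{\rm i}}
\newcommand{\dd}{\,{\rm d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\CC}{\mathcal C}

\begin{document}

\title{Boundary Rows of Tau Matrices\\ and the Largest Spectral Gap of a Finite Queue with Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ekstr\"om, Garoni, Jozefiak and Perla used a tau matrix to diagonalize the M/M/1/$K$ queue with $n$ states and rates $\lambda,\mu$. The spectral gap of this queue exceeds $\gamma_\infty=(\sqrt\lambda-\sqrt\mu)^2$ by a term of order $n^{-2}$. For fixed $\lambda\ne\mu$ and $n\to\infty$, we determine how much the gap can be increased by choosing freely all transition rates out of the two boundary states. The largest excess over $\gamma_\infty$ is of order $1/\log n$. We identify its sharp constant in terms of a harmonic measure and the threshold at which an explicit kernel ceases to be positive semidefinite. If all eigenvalues are required to be real, the largest excess is of order $1/\log^2n$, again with a sharp constant. Both constructions use one boundary row to create an outlier, and the other to remove it while prescribing the whole spectrum. For a fixed number of independent queues with drift, we show that the largest gap obtainable by changing the rates on the boundary of the lattice tends to the sum of the individual limits $\gamma_\infty$, whereas the unmodified gap tends to their minimum.
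\end{abstract}

\section{Introduction}\label{sec:intro}
Fix $\lambda,\mu>0$ with $\lambda\ne\mu$. For $n\ge4$, let $\QQ_n$ be the set of $n\times n$ matrices
\[
Q=\begin{bmatrix}
q_{0,0} & q_{0,1} & \cdots & \cdots & q_{0,n-1}\\
\mu & -\lambda-\mu & \lambda & & \\
& \ddots & \ddots & \ddots & \\
& & \mu & -\lambda-\mu & \lambda\\
q_{n-1,0} & \cdots & \cdots & q_{n-1,n-2} & q_{n-1,n-1}
\end{bmatrix}
\]
with nonnegative off-diagonal entries and zero row sums. These are the generators of the Markov chains on $\{0,\ldots,n-1\}$ that behave like an M/M/1/$K$ queue in the interior and follow an arbitrary rule at the two ends. List the eigenvalues of a generator $Q$, with multiplicity, as $\nu_0=0,\nu_1,\nu_2,\ldots$, and set
\[ \gamma(Q)=-\max_{j\ge1}\Re\nu_j,\qquad\Gamma_n=\sup_{Q\in\QQ_n}\gamma(Q),\qquad\gamma_\infty=\bigl(\sqrt\lambda-\sqrt\mu\bigr)^2. \]
When $Q$ is irreducible, the spectral gap $\gamma(Q)$ is the asymptotic exponential rate of convergence to the steady state.

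The usual queue $Q_{n,\lambda,\mu}$ has $q_{0,1}=\lambda$, $q_{n-1,n-2}=\mu$, and no other transition out of the boundary states. Ekstr\"om, Garoni, Jozefiak and Perla \cite{EGJP} reduce it to the tau matrix $T_{n,\varepsilon,\varphi}$, which is tridiagonal with off-diagonal entries $1$ and diagonal $(\varepsilon,0,\ldots,0,\varphi)$. Their eigendecomposition for $\varepsilon\varphi=1$ gives
\begin{equation}\label{usual}
\gamma(Q_{n,\lambda,\mu})=\lambda+\mu-2\sqrt{\lambda\mu}\cos\frac\pi n=\gamma_\infty+\frac{\pi^2\sqrt{\lambda\mu}}{n^2}+O(n^{-4}),
\end{equation}
and they use this gap to measure the convergence speed in a model of wealth dynamics. They also show that the corners $\varepsilon,\varphi$ produce at most two outliers, i.e., eigenvalues outside $[-2,2]$. Since an outlier larger than $2$ slows a chain down, one might expect that no boundary rule improves \eqref{usual} by more than $O(n^{-2})$.

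The closest earlier work concerns diffusions that jump back into their domain on reaching the boundary \cite{BP07,BP09,GK}. For Brownian motion without drift on an interval, Leung, Li and Rakesh \cite{LLR} studied the dependence of the gap on the two jump distributions. According to \cite{BPT}, unpublished work shows that the largest gap in that model is the third Dirichlet eigenvalue. With drift, the jump to the midpoint is analyzed in \cite{BA,KW}. Random walks without drift are treated in \cite{BPT}, and the effect of the boundary transition probabilities on a half-line is computed in \cite{HL}. The problem of optimizing all transition probabilities of a symmetric chain on a path is solved in \cite{BDSX}. We know of no earlier determination of the largest gap over all boundary rules in the presence of drift.

We prove that, as $n\to\infty$,
\begin{equation}\label{main}
\Gamma_n=\gamma_\infty\biggl(1+\frac{c_*\vartheta(\rho)+o(1)}{\log n}\biggr),\qquad\rho=\max\biggl\{\sqrt{\frac\mu\lambda},\sqrt{\frac\lambda\mu}\,\biggr\}.
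\end{equation}
Here $c_*\in[\frac12,\frac52]$ is the supremum of the numbers $c$ for which $|s-t|^{-1/2}\e^{c|s-t|}$ is a positive semidefinite kernel on $(0,1)$. The factor $\vartheta(\rho)\in[\frac\pi4,1]$ is defined in \eqref{kappa} through the harmonic measure of an elliptic cap. In terms of the Dirichlet eigenvalues $\lambda+\mu-2\sqrt{\lambda\mu}\cos\frac{k\pi}{n-1}$, the best gap thus corresponds to an index $k$ of order $n/\sqrt{\log n}$, in contrast with the index $3$ of the driftless diffusion. The material is arranged as follows.
\begin{itemize}[nolistsep,leftmargin=*]
\item In Section~\ref{sec:basic}, we define the constants in \eqref{main} and collect some estimates for holomorphic functions.
\item In Section~\ref{sec:real}, we show that every self-conjugate list of eigenvalues with sufficiently small Chebyshev power sums is realized in $\QQ_n$ (Theorem~\ref{t_real}).
\item In Section~\ref{sec:upper}, we prove that no boundary rule does better than \eqref{main} (Theorem~\ref{t_upper}).
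\item In Section~\ref{sec:lower}, we construct boundary rules that achieve \eqref{main}. This completes our main result, Theorem~\ref{t_main}.
\item In Section~\ref{sec:spec}, we show that the best excess over $\gamma_\infty$ drops to order $n^{-2}$ for reversible chains and to order $1/\log^2n$ for chains with real eigenvalues (Theorem~\ref{t_realspec}). We also find the limit of the best gap in a multidimensional lattice (Theorem~\ref{t_multi}).
\item In Section~\ref{sec:conc}, we discuss the scope of the results and some open questions.
\end{itemize}

\section{Notation and Basic Properties}\label{sec:basic}
Reversing the order of the states exchanges $\lambda$ and $\mu$, and a change of the time unit multiplies all gaps by the same factor. In the proofs for a single queue we therefore assume that
\[ \lambda=\rho^{-1},\qquad\mu=\rho,\qquad\rho>1. \]
We put $x_0=\rho+\rho^{-1}$ and call $x_j=\nu_j+x_0$, $j=1,\ldots,n-1$, the \emph{shifted eigenvalues} of $Q\in\QQ_n$. Then
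\begin{equation}\label{excess}
\gamma(Q)-\gamma_\infty=2-\max_{j\ge1}\Re x_j.
\end{equation}
We write $L=\log n$, and $C$ denotes a positive constant independent of $n$ whose value may change. The monic Chebyshev polynomials $\CC_k$, $k\ge1$, are defined by $\CC_k(z+z^{-1})=z^k+z^{-k}$. The arcsine law $\sigma$, with density $1/(\pi\sqrt{4-t^2})$ on $[-2,2]$, satisfies
\[ \int\CC_k\dd\sigma=0,\qquad\int\frac{{\rm d}\sigma(t)}{x-t}=\frac1{\sqrt{x^2-4}}\qquad(x\notin[-2,2]). \]

For $r>1$, let $E_r$ be the closed region bounded by the ellipse $\{z+z^{-1}:|z|=r\}$. Note that $|\CC_k|\le2r^k$ on $E_r$. The vertical chord through the focus $2$ determines the two sets
\[ K_r=E_r\cap\{\Re x\le2\},\qquad D_r={\rm int}(E_r)\cap\{\Re x>2\}. \]
The reflection $x\mapsto4-\overline x$ maps the cap $D_r$ into the interior of $K_r$. Let $h_r$ be the bounded harmonic function in $D_r$ with boundary values $0$ on the chord and $1$ on the elliptic arc; see \cite{Ransford} for harmonic measure and the maximum principle. It extends harmonically across the open chord by reflection, and we define
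\begin{equation}\label{kappa}
\kappa(r)=\frac{\partial h_r}{\partial(\Re x)}(2),\qquad\vartheta(r)=\frac1{(r+r^{-1}-2)\,\kappa(r)}.
\end{equation}
In particular, locally uniformly in $\zeta$,
\begin{equation}\label{blowup}
L\,h_r(2+\zeta/L)\to\kappa(r)\Re\zeta\qquad\mbox{as }n\to\infty.
\end{equation}
Finally, for $c\in\mathbb R$ and compactly supported $f\in L^2(\mathbb R)$, set
\[ \mathcal E_c(f)=\iint\frac{\e^{c|s-t|}}{\sqrt{|s-t|}}\,f(s)\overline{f(t)}\dd s\dd t,\qquad c_*=\sup\{c\in\mathbb R:\ \mathcal E_c\ge0\mbox{ on }L^2(0,1)\}. \]

\begin{lemma}\label{l_const}
The constants just defined have these properties.
\begin{enumerate}[leftmargin=*,nolistsep]
\item $\kappa$ is continuous on $(1,\infty)$, and $\frac\pi4\le\vartheta(r)\le1$.
\item If $c\ell<c_*$ then $\mathcal E_c\ge0$ on $L^2(0,\ell)$. If $\mathcal E_c(f)\ge0$ for all real $f\in C_c^\infty(0,\ell)$ then $c\ell\le c_*$.
\item $\frac12\le c_*\le\frac52$.
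\end{enumerate}
\end{lemma}
\begin{proof}
1. By the maximum principle, enlarging a cap decreases the derivative in \eqref{kappa}. Dilating it about $2$ by a factor $t$ divides this derivative by $t$. As $r'\to r$, the cap $D_{r'}$ lies between two dilates of $D_r$ with factors tending to $1$, so $\kappa$ is continuous. Let $R=r+r^{-1}-2$. Since $|z+z^{-1}-2|=|z-1|^2/r\ge R$ for $|z|=r$, the cap $D_r$ contains the right half-disc with center $2$ and radius $R$. It is contained in the strip $2<\Re x<2+R$. The corresponding harmonic functions are $\frac4\pi\Re\arctan\frac{x-2}R$ and $\frac{\Re x-2}R$, whence $1\le R\kappa(r)\le\frac4\pi$.

2. By rescaling we may take $\ell=1$. For $\eta>0$, the function $\e^{-\eta|t|}$ is an average of the characters $\e^{\i\xi t}$, so $\mathcal E_c\ge0$ implies $\mathcal E_{c-\eta}\ge0$. This gives the first claim. The second holds because $\mathcal E_c$ is a bounded form with a real symmetric kernel.

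3. The function $t^{-1/2}\e^{t/2}$ on $(0,1]$, continued as a constant for $t>1$, is positive, convex and nonincreasing. It is therefore a positive mixture of a constant and of functions $(a-t)_+$, whose even extensions are positive definite (P\'olya's criterion). Hence $c_*\ge\frac12$. The autocorrelation of $f(t)={\rm sign}(t-\frac12)$, $0<t<1$, equals $1-3t$ on $[0,\frac12]$ and $t-1$ on $[\frac12,1]$. Consequently,
\[ \mathcal E_c(f)=2\sum_{k=0}^\infty\frac{c^k}{k!}\,\frac{2^{1/2-k}-1}{(k+\frac12)(k+\frac32)}. \]
For $c=\frac52$, the first four terms of the sum add up to less than $0.553-0.195-0.230-0.136<0$, and the others are negative. Hence $c_*\le\frac52$ by item~2.
\end{proof}

We shall often use the Harnack--Carath\'eodory inequalities. If $G$ is holomorphic in the unit disc, $\Re G\ge0$, and $G(0)$ is real, then
\begin{equation}\label{disc}
\frac{1-|w|}{1+|w|}\,G(0)\le\Re G(w)\le|G(w)|\le\frac{1+|w|}{1-|w|}\,G(0).
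\end{equation}
Thus, on a connected open set, a family of holomorphic functions with nonnegative real part is locally bounded as soon as it is bounded at one point. If $G$ is holomorphic with $\Re G\ge0$ in the half-plane $\Re\zeta>0$ and is real on $(0,\infty)$, a M\"obius transformation turns \eqref{disc} into
\begin{equation}\label{half}
|G(\zeta)|\le G(1)\frac{|\zeta+1|^2}{\Re\zeta},\qquad\quad G(s)\ge\min\Bigl\{\frac st,\frac ts\Bigr\}\,G(t)\qquad(s,t>0).
\end{equation}
The next lemma removes the singular factor from bounds of this kind.

\begin{lemma}\label{l_circle}
Let $\Phi$ be entire and $\xi\in\mathbb R$. If $|\Phi(\zeta)\Re\zeta|\le A$ for $|\zeta-\i\xi|=R$, then $|\Phi(\zeta)|\le3A/R$ for $|\zeta-\i\xi|\le R/2$.
\end{lemma}
\begin{proof}
The polynomial $(\zeta-\i\xi)^2+R^2$ has modulus $2R|\Re\zeta|$ on the circle, and modulus at least $3R^2/4$ in the smaller disc. Apply the maximum principle to its product with $\Phi$.
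\end{proof}

\section{Prescribing the Eigenvalues through the Boundary Rows}\label{sec:real}
One free row suffices to give an unreduced tridiagonal matrix any characteristic polynomial, if it is the first row; this is single-input pole placement \cite{Wonham}. The difficulty here is that the rates must be nonnegative. As in the work of Kim, Ormes and Roush on the nonnegative inverse eigenvalue problem \cite{KOR}, we express the sign constraints through the coefficients of a power series and control these by power sums.

Call a list $x_1,\ldots,x_{n-1}\in\mathbb C$ \emph{self-conjugate} if $\prod_j(x-x_j)$ has real coefficients. Given such a list and $r\in(1,\rho)$, define the real numbers $F_0=1,F_1,F_2,\ldots$ by
\begin{equation}\label{F}
\Pi(y)=\prod_{j=1}^{n-1}(1-x_jy+y^2),\qquad\sum_{i=0}^\infty F_iy^i=\frac{(1-y^2)\,\Pi(y)}{1-ry}.
\end{equation}

\begin{lemma}\label{l_real}
Suppose that $0<F_{i+1}<\rho F_i$ for $i=1,\ldots,n-2$. Put
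\[ g_1=F_1+\rho^{-1},\qquad g_i=\rho^{1-i}F_i\quad(2\le i\le n-1),\qquad g_n=0. \]
Then the rates
\begin{equation}\label{rates}
q_{0,i}=g_i-g_{i+1}\quad(1\le i\le n-1),\qquad q_{n-1,n-2}=\rho-r,\qquad q_{n-1,i}=0\quad(i<n-2)
\end{equation}
define an irreducible $Q\in\QQ_n$ whose shifted eigenvalues are $x_1,\ldots,x_{n-1}$.
\end{lemma}
\begin{proof}
The hypothesis gives $g_1>\cdots>g_{n-1}>0$, so $Q$ is an irreducible generator. For $\mathbf u=(u_0,\ldots,u_{n-1})^\top$, set $v_i=\rho^{-i}(u_i-u_{i-1})$, $i=1,\ldots,n-1$. We have
\[ (Q\mathbf u)_0=\sum_{i=1}^{n-1}g_i\rho^iv_i,\qquad(Q\mathbf u)_i=\rho^i(v_{i+1}-\rho v_i)\quad(1\le i\le n-2),\qquad(Q\mathbf u)_{n-1}=-(\rho-r)\rho^{n-1}v_{n-1}. \]
The map $\mathbf u\mapsto\mathbf v$ is onto, and its kernel consists of the constant vectors, which $Q$ annihilates. Taking differences in the last display, we find that $Q+x_0I$ acts on $\mathbf v$ as the matrix
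\[ B=T_{n-1,0,r}-\mathbf e_1[F_1,\ldots,F_{n-1}],\qquad\mathbf e_1=(1,0,\ldots,0)^\top. \]
Hence the shifted eigenvalues of $Q$ are the eigenvalues of $B$.

Let $P_k$ be the characteristic polynomial of the trailing $k\times k$ block of $T_{n-1,0,r}$. Thus $P_0=1$, $P_1=x-r$ and $P_{k+1}=xP_k-P_{k-1}$, and by induction
\[ (1-y^2)\,y^kP_k(y+y^{-1})=1-ry+y^{2k+1}(r-y). \]
Expansion along the first row gives $\chi(x):=\det(xI-B)=\sum_{i=0}^{n-1}F_iP_{n-1-i}(x)$. Therefore
\[ (1-y^2)\,y^{n-1}\chi(y+y^{-1})=\sum_{i=0}^{n-1}F_i\bigl(y^i(1-ry)+y^{2n-1-i}(r-y)\bigr)\equiv(1-y^2)\,\Pi(y)\pmod{y^n}. \]
The polynomials $y^{n-1}\chi(y+y^{-1})$ and $\Pi(y)$ are palindromic of degree $2n-2$ and agree modulo $y^n$. They are therefore equal, and $\chi(x)=\prod_j(x-x_j)$.
\end{proof}

\begin{theorem}\label{t_real}
Let $x_1,\ldots,x_{n-1}$ be self-conjugate and let $p_k=\sum_{j=1}^{n-1}\CC_k(x_j)$. Suppose that, for some $r\in(1,\rho)$,
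\begin{equation}\label{small}
\sum_{k=1}^\infty\frac{|p_k|}{k\,r^k}\le\frac{(1-r^{-2})(\rho-r)}{8\rho}.
\end{equation}
Then \eqref{rates} defines an irreducible $Q\in\QQ_n$ with shifted eigenvalues $x_1,\ldots,x_{n-1}$. The total rate out of each state is at most $\lambda+\mu$.
\end{theorem}
\begin{proof}
Write $\Pi(y)=\sum_k\pi_ky^k$, and let $\alpha=1-r^{-2}$ and $\beta=\sum_{k\ge1}|\pi_k|r^{-k}$. Since $\Pi(y)=\exp(-\sum_kp_ky^k/k)$ and $\e^t-1\le2t$ on $[0,1]$, condition \eqref{small} gives $\beta\le\alpha(\rho-r)/(4\rho)$. The partial sums $S_i=\sum_{k\le i}\pi_kr^{-k}$, $i\ge0$, lie in $[1-\beta,1+\beta]$. By \eqref{F},
\[ r^{-1}F_1=S_1\ge\alpha-2\beta>0,\qquad r^{-i}F_i=S_i-r^{-2}S_{i-2}\in[\alpha-2\beta,\alpha+2\beta]\quad(i\ge2). \]
As $2\beta(\rho+r)<\alpha(\rho-r)$, we obtain
\[ 0<\frac{F_{i+1}}{F_i}\le r\,\frac{\alpha+2\beta}{\alpha-2\beta}<\rho\qquad(i\ge1), \]
and Lemma~\ref{l_real} applies. The total rates out of the boundary states are $g_1\le r(1+\beta)+\rho^{-1}<x_0$ and $\rho-r<x_0$.
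\end{proof}

\begin{remark}[\textbf{Role of the Outlier}]
The last row in \eqref{rates} slows down the service when the queue is full. It produces the corner entry $r>1$, so that $T_{n-1,0,r}$ has an outlier near $r+r^{-1}$ for large $n$ \cite[Lemma~3.1]{EGJP}. The first row removes this outlier through the factor $(1-ry)^{-1}$ in \eqref{F}. That factor makes $F_i$ comparable to $r^i$, which allows the coefficients of $\Pi$ to be exponentially large and of either sign while the rates stay positive.
\end{remark}

\section{Upper Bound for the Spectral Gap}\label{sec:upper}
The eigenvalues of $Q\in\QQ_n$ need not be real, and the boundary rates may be arbitrarily large. We first show that, seen from outside $E_\rho$, the eigenvalues nevertheless look like $n$ times the arcsine law, up to a bounded error.

\begin{lemma}\label{l_rigid}
Let $Q_n\in\QQ_n$ be given for infinitely many $n$. There is a subsequence along which, for all but countably many $r>\rho$ and all large $n$ (depending on $r$), the shifted eigenvalues of $Q_n$ avoid $\partial E_r$ and satisfy
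\begin{equation}\label{rigid}
\max_{x\in\partial E_r}\Biggl|\sum_{j=1}^{n-1}\frac1{x-x_j}-\frac n{\sqrt{x^2-4}}\Biggr|\le C.
\end{equation}
\end{lemma}
\begin{proof}
Let $N=n-1$, $x=z+z^{-1}$ with $|z|>\rho$, and $\nu=x-x_0$. The principal submatrix of $\nu I-Q_n$ on the interior states $1,\ldots,N-1$ has determinant $U(x)=(z^N-z^{-N})/(z-z^{-1})\ne0$. Hence
\begin{equation}\label{schur}
\prod_{j=0}^{n-1}(x-x_j)=U(x)\,\Delta_n(x),
\end{equation}
where $\Delta_n$ is the determinant of the $2\times2$ Schur complement on the states $0,N$. The solutions of the interior equations with boundary values $(1,0)$ and $(0,1)$ are
\[ u_j=\rho^j\,\frac{z^{N-j}-z^{j-N}}{z^N-z^{-N}},\qquad w_j=\rho^{j-N}\,\frac{z^j-z^{-j}}{z^N-z^{-N}},\qquad j=0,\ldots,N. \]
Their moduli are at most $2/(1-\rho^{-2})$. With all sums taken over the interior states, the Schur complement has row sums $R_0,R_N$ and off-diagonal entries $-m_0,-m_N$, where
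\[ R_a=\nu+\sum_jq_{a,j}(1-u_j-w_j),\qquad m_0=q_{0,N}+\sum_jq_{0,j}w_j,\qquad m_N=q_{N,0}+\sum_jq_{N,j}u_j. \]
Thus $\Delta_n=R_0R_N+R_0m_N+R_Nm_0$. Put
\[ \alpha_a=1+\sum_jq_{a,j}\quad(a=0,N),\qquad Z_n=\alpha_0\alpha_N+\alpha_0q_{N,0}+\alpha_Nq_{0,N}. \]
The preceding formulas give $|\Delta_n|\le CZ_n$ on each bounded subset of $\mathbb C\setminus E_\rho$.

Now take $\nu=1$. Then $u_j,w_j\ge0$, and $s_j=u_j+w_j$ satisfies $(1+x_0)s_j=\rho^{-1}s_{j+1}+\rho s_{j-1}$ in the interior, with $s_0=s_N=1$. The maximum of $s_j$ is therefore $1$, and $s_j\le x_0/(1+x_0)$ in the interior. It follows that $R_a\ge\alpha_a/(1+x_0)$, $m_0\ge q_{0,N}$ and $m_N\ge q_{N,0}$. Hence $\Delta_n(x_0+1)\ge Z_n/(1+x_0)^2$.

By Montel's theorem, a subsequence of $\Delta_n/Z_n$ converges locally uniformly on the connected set $\mathbb C\setminus E_\rho$ to a holomorphic function that is not identically zero. All but countably many of the curves $\partial E_r$ avoid its zeros, and on each of these curves $\Delta_n'/\Delta_n$ is bounded for large $n$. Moreover, on $\partial E_r$,
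\[ \frac{U'(x)}{U(x)}=\frac1{z-z^{-1}}\biggl(N\,\frac{z^N+z^{-N}}{z^N-z^{-N}}-\frac{z+z^{-1}}{z-z^{-1}}\biggr)=\frac n{\sqrt{x^2-4}}+O(1). \]
The logarithmic derivative of \eqref{schur} now yields \eqref{rigid}.
\end{proof}

Next, we carry \eqref{rigid} from the ellipse to a neighborhood of $2$ of size $1/L$. What remains in the limit is the necessary condition in Krein's extension problem for positive definite functions \cite{Krein}.

\begin{theorem}\label{t_upper}
Let $b>0$, and suppose that for infinitely many $n$ there is $Q_n\in\QQ_n$ with $\gamma(Q_n)\ge\gamma_\infty+b/\log n$. Then $b\,\kappa(\rho)\le c_*$.
\end{theorem}
\begin{proof}
Pass to the subsequence of Lemma~\ref{l_rigid}, fix $r>\rho$ for which \eqref{rigid} holds, and write $\kappa=\kappa(r)$. With $x=2+\zeta/L$, define
\[ G_n(\zeta)=\frac2{n\sqrt L}\sum_{j=1}^{n-1}\frac1{x-x_j},\qquad G_n^0(\zeta)=\frac2{\sqrt L\sqrt{x^2-4}}=\zeta^{-1/2}\Bigl(1+\frac\zeta{4L}\Bigr)^{-1/2}. \]
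By \eqref{excess}, $G_n$ is holomorphic with positive real part for $\Re\zeta>-b$. It is real for real $\zeta$.

\smallskip
\emph{Step 1: an estimate in the cap.} Let $A_n=1+G_n(1)$ and
\[ V_n(x)=\frac{G_n(\zeta)-G_n^0(\zeta)}{A_n(\zeta+1)^2},\qquad D'=D_r\cap\{\Re x>2+1/L\}. \]
By \eqref{half}, $|V_n|\le1$ whenever $\Re\zeta\ge1$. By \eqref{rigid}, $|V_n|\le1/n=\e^{-L}$ on the elliptic part of $\partial D'$ for large $n$. If $x\in D'$ then $x-1/L\in D_r$, so $\log|V_n(x)|+L\,h_r(x-1/L)$ is subharmonic in $D'$. Its upper limit at each boundary point is at most $0$. The maximum principle gives
\begin{equation}\label{twoconst}
|G_n(\zeta)-G_n^0(\zeta)|\le A_n|\zeta+1|^2\exp\biggl(-L\,h_r\Bigl(2+\frac{\zeta-1}L\Bigr)\biggr)\qquad(x\in D').
\end{equation}

\smallskip
\emph{Step 2: passage to the limit.} Choose a real $\zeta_0>1$ with $(\zeta_0+1)^2\e^{-\kappa(\zeta_0-1)}<1/(2\zeta_0)$. By \eqref{half}, \eqref{twoconst} and \eqref{blowup}, for large $n$,
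\[ \frac{A_n-1}{\zeta_0}\le G_n(\zeta_0)\le1+\frac{A_n}{2\zeta_0}. \]
So $A_n$ is bounded. A subsequence of $G_n$ therefore converges locally uniformly in $\Re\zeta>-b$ to a holomorphic function $G$ with $\Re G\ge0$. By \eqref{twoconst},
\begin{equation}\label{Glimit}
|G(\zeta)-\zeta^{-1/2}|\le C|\zeta+1|^2\e^{-\kappa\Re\zeta}\qquad(\Re\zeta>1).
\end{equation}

\smallskip
\emph{Step 3: positivity of the kernel.} Let $0<b'<b$, let $f\in C_c^\infty(0,\kappa)$ be real, and set
\[ a(t)=\int f(s+t)f(s)\dd s,\qquad\Phi(p)=\int a(t)\e^{pt}\dd t. \]
Then $\Phi\ge0$ on the imaginary axis. There is $\kappa'<\kappa$ such that $|\Phi(p)|\le C(1+|p|)^{-4}\e^{\kappa'|\Re p|}$ for all $p$. By \eqref{half}, $G$ grows at most quadratically in $\Re\zeta\ge-b'$. Thus the integral
\[ I=\frac1{2\pi\i}\int_{\Re\zeta=-b'}G(\zeta)\,\Phi(\zeta+b')\dd\zeta \]
converges, has nonnegative real part, and is unchanged if the line is moved to $\Re\zeta=2$. On that line we may replace $G(\zeta)$ with $\zeta^{-1/2}$: by \eqref{Glimit}, the integral of the difference tends to $0$ when the line is moved to $+\infty$. Since $\zeta^{-1/2}=\int_0^\infty(\pi t)^{-1/2}\e^{-\zeta t}\dd t$, Fourier inversion gives
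\[ I=\int_0^\infty\frac{\e^{b't}a(t)}{\sqrt{\pi t}}\dd t=\frac{\mathcal E_{b'}(f)}{2\sqrt\pi}. \]
Hence $\mathcal E_{b'}(f)\ge0$, and $b'\kappa(r)\le c_*$ by Lemma~\ref{l_const}. Let $b'\to b$ and $r\to\rho$.
\end{proof}

\section{Asymptotically Optimal Boundary Rows}\label{sec:lower}
In view of Theorem~\ref{t_real}, we look for $n-1$ points to the left of the line $\Re x=2-b/L$ whose Chebyshev power sums are small. We first obtain a probability measure with the analogous property, by convex duality, and then replace it with points. The following lemma will exclude the limit of the separating polynomials.

Its proof uses Akhiezer's form of the Fej\'er--Riesz theorem, combined with the Paley--Wiener theorem \cite[Theorems~7.5.1 and~6.8.1]{Boas}. The statement we need is this: an entire function of exponential type at most $\ell$ that is nonnegative and integrable on $\mathbb R$ equals $|\int_0^\ell f(t)\e^{\i\xi t}\dd t|^2$ for $\xi\in\mathbb R$, with some $f\in L^2(0,\ell)$.

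\begin{lemma}\label{l_entire}
Let $b,\kappa>0$ with $b\kappa<c_*$. Let $\Psi\not\equiv0$ be entire and real on $\mathbb R$, and suppose that
\begin{equation}\label{Psi}
\Re\Psi(\zeta)\ge0\quad(\Re\zeta\le0),\qquad\quad|1+\Psi(\zeta)|\le|1+\Psi(-\overline\zeta)|\,\e^{\kappa\Re\zeta}\quad(\Re\zeta>0).
\end{equation}
Then $\displaystyle\int_{-\infty}^b\frac{\Psi(t)}{\sqrt{b-t}}\dd t\in(0,+\infty]$.
\end{lemma}
\begin{proof}
Put $I(\beta)=\int_0^\infty\Psi(\beta-p)p^{-1/2}\dd p$. By the minimum principle, $\Psi>0$ on $(-\infty,0)$. We may assume that $I(b)$ is finite, and then $0<I(0)<\infty$.

By \eqref{half} and \eqref{Psi}, $|\Psi(\zeta)\Re\zeta|\le C(1+|\zeta|)^2\e^{\kappa|\Re\zeta|}$. Lemma~\ref{l_circle} with $R=2$ shows that $|\Psi(\zeta)|$ obeys a bound of the same form. For $\eta>0$, define the even entire functions
\[ S(\zeta)=\frac{\Psi(\zeta)+\Psi(-\zeta)}2,\qquad S_\eta(\zeta)=S(\zeta)\Bigl(\frac{\sinh\eta\zeta}{\eta\zeta}\Bigr)^4. \]
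For real $\xi$ we have $0\le S_\eta(\i\xi)\le S(\i\xi)=\Re\Psi(\i\xi)$. The function $S_\eta$ has exponential type at most $\ell=\kappa+4\eta$ and is integrable on the imaginary axis. By the theorem quoted above,
\[ S_\eta(\zeta)=\int_{-\ell}^\ell a(t)\e^{\zeta t}\dd t,\qquad a(t)=\int f(s+t)\overline{f(s)}\dd s, \]
for some $f\in L^2(0,\ell)$. The function $a$ is real and even, because $\xi\mapsto S_\eta(\i\xi)$ is. Set
\[ \Psi_\eta(\zeta)=2\int_0^\ell a(t)\e^{\zeta t}\dd t,\qquad I_\eta(\beta)=\int_0^\infty\frac{\Psi_\eta(\beta-p)}{\sqrt p}\dd p=2\sqrt\pi\int_0^\ell\frac{\e^{\beta t}a(t)}{\sqrt t}\dd t. \]
The function $I_\eta$ is entire and real on $\mathbb R$, and $\Re I_\eta(c+\i\xi)=\sqrt\pi\,\mathcal E_c(\e^{\i\xi\,\cdot}f)$. Fix $b_1\in(b,c_*/\kappa)$. For small $\eta$, Lemma~\ref{l_const} gives $\Re I_\eta(\beta)\ge0$ whenever $\Re\beta<b_1$. Applying \eqref{half} to $I_\eta(b_1-\zeta)$, we get
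\begin{equation}\label{Ieta}
I_\eta(b)\ge\Bigl(1-\frac b{b_1}\Bigr)I_\eta(0).
\end{equation}

It remains to let $\eta\to0$. The function $\Psi_\eta$ is bounded in the left half-plane and satisfies $\Psi_\eta(\zeta)+\Psi_\eta(-\zeta)=2S_\eta(\zeta)$. The Poisson and Herglotz representations give, for $p>0$,
\[ \Psi_\eta(-p)=\frac1\pi\int_{\mathbb R}\frac{p\,S_\eta(\i\xi)}{p^2+\xi^2}\dd\xi,\qquad\Psi(-p)=\alpha p+\frac1\pi\int_{\mathbb R}\frac{p\,S(\i\xi)}{p^2+\xi^2}\dd\xi, \]
where $\alpha\ge0$. Since $I(0)<\infty$, we have $\alpha=0$. Hence $0\le\Psi_\eta\le\Psi$ and $\Psi_\eta\to\Psi$ on $(-\infty,0)$. On $(0,b]$, the functions $\Psi_\eta(t)=2S_\eta(t)-\Psi_\eta(-t)$ converge boundedly to $\Psi(t)$. By dominated convergence, \eqref{Ieta} yields $I(b)\ge(1-b/b_1)I(0)>0$.
\end{proof}

\begin{lemma}\label{l_measure}
Let $r>1$ and $b>0$ with $b\kappa(r)<c_*$. Let $\omega$ be the harmonic measure on $\partial K_r$ seen from $0$, and let $\widetilde\sigma_n$ be the translate of $\sigma$ by $b/L$. There is $\theta\in(0,1)$ with the following property. For all large $n$, there exists a probability measure $\sigma_n\ge\theta\omega$ on $\partial K_r$, invariant under conjugation, such that
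\begin{equation}\label{moments}
\biggl|\int\psi\dd\sigma_n-\int\psi\dd\widetilde\sigma_n\biggr|\le\frac{\|\psi\|}{nL},\qquad\|\psi\|=\max_{E_r}|\psi|,
\end{equation}
for every polynomial $\psi$ with real coefficients.
\end{lemma}
\begin{proof}
Take $n$ so large that $b/L\le1$ and $2+b/L\in E_r$. Then $\widetilde\sigma_n([-1,1])\ge\frac13$. By Harnack's inequality, we can fix $\theta\in(0,1)$, independent of $n$, such that
\begin{equation}\label{theta}
\theta\,\psi(0)\le\int_{[-1,1]}\psi\dd\widetilde\sigma_n
\end{equation}
for all real polynomials with $\Re\psi\ge0$ on $K_r$. Suppose that the conclusion fails for infinitely many $n$, and consider only these $n$.

\smallskip
\emph{Step 1: separation.} Let $X$ be the real normed space of real polynomials with the norm $\|\cdot\|$. Consider the functionals $\theta\omega+(1-\theta)\omega'+\Lambda$ on $X$, where $\omega'$ is a conjugation-invariant probability measure on $\partial K_r$ and $\Lambda\in X^*$ has norm at most $1/(nL)$. They form a convex, weak-$*$ compact set, which by assumption does not contain $\widetilde\sigma_n$. The Hahn--Banach theorem provides $\psi\in X$ with
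\[ \int\psi\dd\widetilde\sigma_n<\theta\,\psi(0)+(1-\theta)m-\frac{\|\psi\|}{nL},\qquad m=\min_{K_r}\Re\psi. \]
The polynomial $\psi_n=\psi-m$ has $\Re\psi_n\ge0$ on $K_r\supset[-2,2]$, and $\|\psi_n\|\le2\|\psi\|$. Using \eqref{theta}, we obtain
\[ \int_{(1,\,2+b/L]}\psi_n\dd\widetilde\sigma_n<-\frac{\|\psi_n\|}{2nL}. \]
In particular, $\psi_n$ is negative somewhere in $[2,2+b/L]$. Multiply it by a positive number so that its minimum there is $-1$. Then $\|\psi_n\|\le2nL$, and $\Psi_n(\zeta)=\psi_n(2+\zeta/L)$ satisfies
\begin{equation}\label{negint}
\int_{-L}^b\frac{\Psi_n(t)}{\sqrt{b-t}}\Bigl(1-\frac{b-t}{4L}\Bigr)^{-1/2}\dd t<0,\qquad\Psi_n\ge0\mbox{ on }[-L,0],\qquad\min_{[0,b]}\Psi_n=-1.
\end{equation}

\smallskip
\emph{Step 2: bounds to the left of the chord.} The last factor in the integral \eqref{negint} lies in $[1,2]$, so $\int_{-2}^{-1}\Psi_n\dd t\le C$. Every bounded part of the half-plane $\Re\zeta\le0$ is contained in $L(K_r-2)$ for large $n$, and there $\Re\Psi_n\ge0$. By Harnack's inequality, $\Psi_n(-1)$ is bounded, and so $\Psi_n$ is locally bounded in $\Re\zeta<0$. Apply \eqref{disc} to $\Psi_n-\i\Im\Psi_n(-1+\i\xi)$ in the unit discs centered at $-1+\i\xi$. For every $R>0$ and all large $n$, we find
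\begin{equation}\label{left}
|\Psi_n(\zeta)\Re\zeta|\le C_R\qquad(|\zeta|\le R,\ \Re\zeta\le0).
\end{equation}

\smallskip
\emph{Step 3: reflection.} Since $|1+\psi_n|\ge1$ on $K_r$, the function $\log|1+\psi_n(x)|-\log|1+\psi_n(4-\overline x)|$ is subharmonic in $D_r$ and at most $\log(1+2nL)$. It vanishes on the chord. Therefore
\begin{equation}\label{reflect}
|1+\psi_n(x)|\le|1+\psi_n(4-\overline x)|\,(1+2nL)^{h_r(x)}\qquad(x\in D_r).
\end{equation}
For $x=2+\zeta/L$, the last factor tends to $\e^{\kappa(r)\Re\zeta}$ locally uniformly, by \eqref{blowup}. So \eqref{left} holds in the whole disc $|\zeta|\le R$, with a larger constant. By Lemma~\ref{l_circle}, the sequence $\Psi_n$ is locally bounded in $\mathbb C$.

A subsequence converges locally uniformly to an entire function $\Psi$, real on $\mathbb R$, with $\min_{[0,b]}\Psi=-1$. By Step~2 and \eqref{reflect}, it satisfies \eqref{Psi} with $\kappa=\kappa(r)$. Fatou's lemma and \eqref{negint} give $\int_{-\infty}^b\Psi(t)(b-t)^{-1/2}\dd t\le0$, which contradicts Lemma~\ref{l_entire}.
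\end{proof}

\begin{theorem}\label{t_main}
Fix $\lambda,\mu>0$ with $\lambda\ne\mu$, and let $\rho=\max\{\sqrt{\mu/\lambda},\sqrt{\lambda/\mu}\}$. As $n\to\infty$,
\[ \Gamma_n=\bigl(\sqrt\lambda-\sqrt\mu\bigr)^2\biggl(1+\frac{c_*\vartheta(\rho)+o(1)}{\log n}\biggr). \]
The same formula holds if the supremum defining $\Gamma_n$ is restricted to irreducible generators in which the total rate out of each state is at most $\lambda+\mu$.
\end{theorem}
\begin{proof}
In our normalization, $\gamma_\infty\vartheta(\rho)=1/\kappa(\rho)$, so the upper bound is Theorem~\ref{t_upper}. Let $0<b<c_*/\kappa(\rho)$. By the continuity of $\kappa$, we can choose $1<r_1<r_2<r_3<\rho$ with $b\kappa(r_1)<c_*$. Let $\sigma_n$ be given by Lemma~\ref{l_measure} for $r=r_1$.

Traverse $\partial K_{r_1}$ once, starting and ending at $2$, and assign half of any atom at $2$ to each end. Splitting other atoms where necessary, write $\sigma_n$ as a sum of $n-1$ consecutive pieces of mass $1/(n-1)$. They are carried by arcs with disjoint interiors, of lengths $\ell_1,\ldots,\ell_{n-1}$. Let $w_j$ be the barycenter of the $j$th piece. We have $w_j\in K_{r_1}$ by convexity, and $w_{n-j}=\overline{w_j}$ by symmetry.

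The interior of each arc has $\omega$-measure at most $1/(\theta(n-1))$. The fixed measure $\omega$ gives positive mass to every open arc, so $\max_j\ell_j\to0$. Since $\sum_j\ell_j$ is bounded, $\sum_j\ell_j^2\to0$. Expand a real polynomial $\psi$ to first order at each barycenter. The linear terms integrate to zero, and \eqref{moments} gives
\begin{equation}\label{points}
\Biggl|\sum_{j=1}^{n-1}\psi(w_j)-(n-1)\int\psi\dd\widetilde\sigma_n\Biggr|\le\frac1L\max_{E_{r_1}}|\psi|+\frac12\max_{E_{r_1}}|\psi''|\sum_{j=1}^{n-1}\ell_j^2.
\end{equation}

Set $x_j=w_j-b/L$ and take $\psi(w)=\CC_k(w-b/L)$, whose integral against $\widetilde\sigma_n$ is zero. For large $n$, a neighborhood of fixed width of $E_{r_1}-b/L$ lies in $E_{r_2}$. By Cauchy's estimates, both maxima in \eqref{points} are at most $Cr_2^k$, with $C$ independent of $k$. Thus
\[ \Biggl|\sum_{j=1}^{n-1}\CC_k(x_j)\Biggr|\le\delta_nr_2^k\qquad\mbox{for all }k\ge1,\qquad\mbox{where }\delta_n\to0. \]
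Condition \eqref{small} therefore holds with $r=r_3$ for all large $n$. Theorem~\ref{t_real} provides an irreducible $Q\in\QQ_n$, with total rates at most $\lambda+\mu$, whose shifted eigenvalues are the $x_j$. Since $\Re x_j\le2-b/L$, we have $\gamma(Q)\ge\gamma_\infty+b/L$. As $b<c_*/\kappa(\rho)$ was arbitrary, the theorem follows.
\end{proof}

\section{Specific Classes of Chains and Multidimensional Lattices}\label{sec:spec}

\subsection{Reversible Chains}
Let $Q\in\QQ_n$ be irreducible and reversible, as is the case for every irreducible tridiagonal $Q$. A diagonal similarity makes $Q+x_0I$ symmetric and turns its interior block into $T_{n-2,0,0}$. By Cauchy interlacing, the second largest eigenvalue of $Q+x_0I$ is at least $2\cos\frac{2\pi}{n-1}$. In the original units,
\[ \gamma(Q)\le\gamma_\infty+\frac{4\pi^2\sqrt{\lambda\mu}}{(n-1)^2}. \]
Within this class, the excess in \eqref{usual} is therefore already of the best possible order.

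\subsection{Chains with Real Eigenvalues}
If we only require the eigenvalues to be real, a third order of magnitude appears. The best such chain has asymptotically the same excess as a usual queue with $\log n/\log\rho$ states. Its eigenvalues can be taken in closed trigonometric form.

\begin{theorem}\label{t_realspec}
Let $\lambda,\mu,\rho$ be as in Theorem~\ref{t_main}, and let $\Gamma_n^{\mathbb R}$ be the supremum of $\gamma(Q)$ over all $Q\in\QQ_n$ with real eigenvalues. As $n\to\infty$,
\[ \Gamma_n^{\mathbb R}=\gamma_\infty+\sqrt{\lambda\mu}\,\frac{\pi^2\log^2\rho+o(1)}{\log^2n}. \]
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $m$ be the least integer with $\rho^m\ge256\,n/(1-\rho^{-2})$, and let $r=\rho(1-1/m)$. For large $n$ we have $1-r^{-2}\ge(1-\rho^{-2})/2$ and $r^m\ge\rho^m/4\ge2$. Also $n-1\ge m^2$, so $n-1=sm+s'(m+1)$ with integers $s,s'\ge0$. Let $x_1,\ldots,x_{n-1}$ be the zeros of
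\[ (\CC_m(x)+2)^s\,(\CC_{m+1}(x)+2)^{s'}. \]
Each has the form $2\cos\frac{(2i-1)\pi}m$ or $2\cos\frac{(2i-1)\pi}{m+1}$. Here $\Pi(y)=(1+y^m)^{2s}(1+y^{m+1})^{2s'}$, and $\log\Pi(y)=-\sum_kp_ky^k/k$ gives
\[ \sum_{k=1}^\infty\frac{|p_k|}{k\,r^k}\le-2(s+s')\log(1-r^{-m})\le\frac{16\,n}{m\rho^m}\le\frac{1-r^{-2}}{8m}. \]
This is \eqref{small}. Theorem~\ref{t_real} yields $\Gamma_n^{\mathbb R}-\gamma_\infty\ge2-2\cos\frac\pi{m+1}$, where $m=L/\log\rho+O(1)$.

\smallskip
\emph{Upper bound.} Let $0<\beta<1$. Suppose that, for infinitely many $n$, some $Q_n\in\QQ_n$ has real eigenvalues and $\gamma(Q_n)-\gamma_\infty\ge(\pi\log\rho)^2/(\beta L)^2$. With $m=\lceil\beta L/\log\rho\rceil$, all its shifted eigenvalues are then at most $2\cos\frac\pi m$. Let $k=\lfloor m/2\rfloor+1$, let $\xi=2\cos\frac\pi{2k}$ be the largest zero of $\CC_k$, and put
\[ \psi(x)=\Bigl(x-2\cos\frac\pi m\Bigr)\Bigl(\frac{\CC_k(x)}{x-\xi}\Bigr)^2. \]
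This polynomial has degree $2k-1$, and $\psi(x_j)\le0$ for all $j\ge1$. Gauss--Chebyshev quadrature at the zeros of $\CC_k$ is exact for $\psi$, and $2k-m\in\{1,2\}$. Hence
\[ \int\psi\dd\sigma=\frac1k\Bigl(2\cos\frac\pi{2k}-2\cos\frac\pi m\Bigr)\frac{k^2}{\sin^2\frac\pi{2k}}\ge\frac1C. \]
Pass to the subsequence of Lemma~\ref{l_rigid}, and choose an admissible $r>\rho$ with $\beta\log r<\log\rho$. Multiply the function in \eqref{rigid} by $\psi$ and integrate over $\partial E_r$. By the residue theorem,
\[ \frac nC\le n\int\psi\dd\sigma-\sum_{j\ge1,\ x_j\in E_r}\psi(x_j)\le Cr^{2k}\le Cn^{\beta\log r/\log\rho}, \]
which is impossible for large $n$. Letting $\beta\to1$ completes the proof.
\end{proof}

\subsection{Chains in a Multidimensional Lattice}
Fix $d\ge1$ and rates $\lambda_i,\mu_i>0$ with $\lambda_i\ne\mu_i$, $i=1,\ldots,d$. Let $\mathcal L_n$ be the Kronecker sum of the matrices $Q_{n,\lambda_i,\mu_i}$. It generates $d$ independent queues on $\{0,\ldots,n-1\}^d$ and has the same form as the portfolio generator in \cite[Section~6.4]{EGJP}. By \eqref{usual}, its gap tends to $\min_i(\sqrt{\lambda_i}-\sqrt{\mu_i})^2$. Call a lattice point interior if none of its coordinates is $0$ or $n-1$. Let $\Gamma_{n,d}$ be the supremum of the gap over all generators that have the same rows as $\mathcal L_n$ at the interior points.

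For $d\ge2$, boundary rules change even the limit of the gap. The construction below is the restart from the quasi-stationary distribution, which Ben-Ari and Pinsky studied for diffusions \cite{BP07}.

\begin{theorem}\label{t_multi}
Let $\gamma_\Sigma=\sum_{i=1}^d(\sqrt{\lambda_i}-\sqrt{\mu_i})^2$. For all large $n$,
\[ \gamma_\Sigma\le\Gamma_{n,d}\le\gamma_\Sigma+C\,\frac{\log\log n}{\log n}, \]
where $C$ depends only on $d$ and on the rates.
\end{theorem}
\begin{proof}
Write the interior rows of $\mathcal L_n$ as $[\,J\ \ H\,]$, where $J$ is the interior block. The matrix $J$ is irreducible and similar to a symmetric matrix. Its eigenvalues are
\begin{equation}\label{J}
-\sum_{i=1}^d\Bigl(\lambda_i+\mu_i-2\sqrt{\lambda_i\mu_i}\cos\frac{k_i\pi}{n-1}\Bigr)<-\gamma_\Sigma,\qquad1\le k_1,\ldots,k_d\le n-2.
\end{equation}

\emph{Lower bound.} Let $-g$ be the largest of these eigenvalues, and let $\mathbf p$ be the positive probability vector with $\mathbf p^\top J=-g\,\mathbf p^\top$. Then $\mathbf p^\top H\mathbf1=g$. Consider the generator
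\[ Q=\begin{bmatrix}J & H\\ \gamma_\Sigma\mathbf1\mathbf p^\top & -\gamma_\Sigma I\end{bmatrix}. \]
The vectors $(\mathbf u,\mathbf0)$ with $\mathbf p^\top\mathbf u=0$ form an invariant subspace, on which the eigenvalues of $Q$ are among those in \eqref{J}. On the quotient, $Q$ acts as
\[ \begin{bmatrix}-g & \mathbf p^\top H\\ \gamma_\Sigma\mathbf1 & -\gamma_\Sigma I\end{bmatrix}. \]
This matrix has the simple eigenvalues $0$ and $-g-\gamma_\Sigma$, and all its other eigenvalues equal $-\gamma_\Sigma$. Hence $\gamma(Q)\ge\gamma_\Sigma$.

\smallskip
\emph{Upper bound.} Let $Q$ be any generator with interior rows $[\,J\ \ H\,]$. The diagonal entries of $\e^{tJ}$ are the probabilities of being at the starting point at time $t$ without having visited the boundary. So ${\rm tr}\,\e^{tQ}\ge{\rm tr}\,\e^{tJ}$. For $1\le t\le n$, keep only the eigenvalues \eqref{J} with $k_i\le(n-2)/\sqrt t$ for all $i$. This gives
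\[ 1+n^d\e^{-t\gamma(Q)}\ge{\rm tr}\,\e^{tQ}\ge C^{-1}n^d\,t^{-d/2}\e^{-t\gamma_\Sigma}. \]
For $t=L/(2\gamma_\Sigma)$, the right-hand side exceeds $2$ when $n$ is large. Therefore $\e^{t(\gamma(Q)-\gamma_\Sigma)}\le2Ct^{d/2}$, and the bound follows on taking logarithms.
\end{proof}

\section{Conclusions and Perspectives}\label{sec:conc}
For a finite queue with fixed rates $\lambda\ne\mu$, no boundary rule raises the limit of the convergence speed \eqref{usual}. The largest excess over that limit is:
\begin{itemize}[nolistsep,leftmargin=*]
\item of order $n^{-2}$ for reversible chains;
\item asymptotic to $\pi^2\sqrt{\lambda\mu}\,\log^2\rho/\log^2n$ for chains with real eigenvalues;
\item asymptotic to $c_*\vartheta(\rho)\gamma_\infty/\log n$ for arbitrary chains.
\end{itemize}
These statements concern the asymptotic rate of convergence, which is the notion of speed used in \cite{EGJP}. We make no claim about mixing times, and the boundary rules are allowed to change the steady state. Three questions remain open.
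\begin{enumerate}[leftmargin=*,nolistsep]
\item The constant $c_*$ is defined by a variational problem. We do not know whether it has a closed form.
\item In the discretization of a fixed diffusion, the rates depend on $n$ and $\rho\to1$. Our theorems do not cover this regime, where it would be interesting to find the best gap as a function of the drift.
\item For $d\ge2$, Theorem~\ref{t_multi} gives the limit of $\Gamma_{n,d}$ but not the exact order of $\Gamma_{n,d}-\gamma_\Sigma$.
\end{enumerate}

\end{document}
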